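# Minimax Optimal Passive-Aggressive Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many mistakes an online linear classifier must make when it may query only some of the labels. Let $D=R^2\|\mathbf w\|^2$ be the Perceptron bound of a separable sequence of length $T$. The Passive-Aggressive Active (PAA) algorithm of Lu, Zhao and Hoi makes at most $D$ expected mistakes, with no guarantee on its number of queries. We give an equally cheap algorithm that makes at most $D/(4\rho)$ expected mistakes with at most $\rho T+\sqrt{\rho TD}$ expected queries, for every $\rho\le 1/2$. Thus half of the labels suffice to halve the bound, and a quarter suffice to keep it. We then determine the minimax number of mistakes under a hard budget of $B$ queries against adaptive adversaries. It has a closed form, exact up to a factor $1+O(D^{-1/8})$ uniformly over $D\le B\le T$, and the same formula holds for every number of classes. For sequences fixed in advance, the constant $1/(4\rho)$ is optimal among learners that ignore unqueried rounds, and within a factor two of optimal in general. A determinantal query rule gains this factor two at small query rates when some separator fits the labels exactly.

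**Keywords** Online learning · Active learning · Passive-aggressive · Label budget · Minimax mistake bound

## 1 Introduction

An online active learner predicts the label of every instance in a stream, but sees only the labels it asks for. Its performance is described by two numbers, the mistakes and the queries. For linear classifiers on arbitrary sequences, the standard technique is to query with probability $\delta/(\delta+|p_t|)$, where $p_t$ is the current prediction margin (Cesa-Bianchi et al. 2006). Lu et al. (2016) combined this rule with Passive-Aggressive (PA) updates. Their Theorem 1 bounds the expected number of mistakes on separable data by $\frac14(\delta+\frac1\delta+2)D$ for $\delta\ge1$, which is $D$ at best.

That theorem does not say how many labels are used, or how many are needed. The order $DT/B$ for $B$ labels follows from uniform sampling, so in the worst case the benefit of choosing labels actively lies in the constants. We determine these constants. For $0<D\le B$, define

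$$
V(D,B,T)=\begin{cases}
\dfrac T2\Big(1-\sqrt{1-D/B}\Big), & B\le T/2,\\[2mm]
\dfrac T2-\sqrt{(T-B)(B-D)}, & T/2\le B\le (T+D)/2,\\[2mm]
D/2, & B\ge (T+D)/2 .
\end{cases}\tag{1}
$$

Our main result, Theorem 2, states that the minimax expected number of mistakes with at most $B$ queries is $(1+O(D^{-1/8}))V(D,B,T)$. Here the dimension is unrestricted and the adversary may be adaptive. The lower bound applies to all algorithms. The upper bound is attained by a first-order PA algorithm whose prediction and query probabilities are balanced against the progress of the update. We call this family Balanced PAA (BPAA).

Section 2 discusses earlier work. Section 3 presents the basic algorithm, which needs neither $D$ nor $T$. Section 4 treats hard budgets, Sect. 5 multi-class problems, and Sect. 6 sequences fixed in advance. Section 7 concludes. The paper is theoretical and reports no experiments.

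## 2 Related work

Our results draw on three lines of research.

### 2.1 Online learning

Crammer et al. (2006) introduced the PA algorithms and bounded their cumulative squared hinge loss by $D$. Our Lemma 1 is their argument restricted to queried rounds. Van der Hoeven (2020) and van der Hoeven et al. (2021) randomize predictions to exploit the gap between a surrogate loss and the zero-one loss. For two classes this gains a factor two, so we do not claim the bound $D/2$ as new when all labels are observed.

### 2.2 Online active learning

Label efficient prediction goes back to Helmbold and Panizza (1997), and Cesa-Bianchi et al. (2005) found the optimal order of regret for finitely many experts. The selective sampling Perceptron (Cesa-Bianchi et al. 2006) and PAA both attain $D$ expected mistakes, with a data-dependent number of queries. Running PA on a uniformly random fraction $\rho$ of the rounds gives $D/\rho$ mistakes, or $D/(2\rho)$ with randomized predictions. Gappletron (van der Hoeven et al. 2021) bounds mistakes plus queries by $O(\sqrt{DT})$ on separable binary data.

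Under stochastic assumptions, Raj and Bach (2022) and Haimovich et al. (2024) prove convergence rates for margin-based and loss-based sampling. Hanneke and Yang (2021) study the mistake-query trade-off for i.i.d. data, and Cui et al. (2026) study query schedules under Gaussian design. We are not aware of an earlier sharp trade-off for large-margin classifiers on arbitrary sequences.

Our lower bounds refine two known devices: high-dimensional examples in which a margin does not save labels (e.g., Kane et al. 2017), and a label change hidden in a block of repeated instances (e.g., van der Hoeven et al. 2021).

### 2.3 Determinantal sampling

The query rule of Sect. 6 is a truncated form of the sequential Schur-complement sampler for determinantal point processes (Poulson 2020). Determinantal sampling has been used to choose labels in batch regression (Dereziński and Warmuth 2018). Controlling the expectation of an inverse matrix appears in online row sampling (Cohen et al. 2016), and the shrinking quadratic form appears in $H^\infty$ filtering (Hassibi et al. 1996).

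## 3 Balanced Passive-Aggressive Active learning

### 3.1 Problem formulation and background review

In round $t$ the adversary chooses $\mathbf x_t$ in a real Hilbert space, with $\|\mathbf x_t\|\le R$, and a label $y_t\in\{-1,+1\}$. The learner sees $\mathbf x_t$, predicts $\hat y_t$, and chooses $Z_t\in\{0,1\}$. It then sees $y_t$ if $Z_t=1$. Write
$$M=\sum_{t\le T}\mathbb I_{(\hat y_t\ne y_t)},\qquad Q=\sum_{t\le T}Z_t .$$
An *adaptive* adversary may use earlier predictions and queries. All upper bounds in Sects. 3–5 hold against such adversaries, and hence on fixed sequences. Let $e_t$ and $q_t$ be the probabilities of a mistake and of a query in round $t$, conditional on the past and on $(\mathbf x_t,y_t)$.

Let $\ell_t(\mathbf w)=(1-y_t\mathbf w\cdot\mathbf x_t)_+$. A sequence is *$D$-separable* if some $\mathbf w$ with $R^2\|\mathbf w\|^2\le D$ satisfies $y_t\mathbf w\cdot\mathbf x_t\ge1$ for all $t$. It has *unit margins* if such a $\mathbf w$ can be chosen with equality for all $t$. Dividing the instances by $R$ and multiplying $\mathbf w$ by $R$, we take $R=1$ in all algorithms and proofs.

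In this section and the next we use the update
$$\mathbf w_1=\mathbf 0,\qquad \mathbf w_{t+1}=\mathbf w_t+Z_t\ell_ty_t\mathbf x_t,\qquad \ell_t=\ell_t(\mathbf w_t),\tag{2}$$
which is the PA update for instances of unit norm. We write $p_t=\mathbf w_t\cdot\mathbf x_t$.

### 3.2 The BPAA algorithm

On separable data, a query reduces the squared distance to the separator by at least $\ell_t^2$. We choose the two probabilities so that $e_t$ is proportional to $q_t\ell_t^2$ for both values of the unknown label.

**Algorithm 1** Balanced PAA (**BPAA**), with input $\rho\in(0,1/2]$. In each round:

1. Compute $\ell^+=(1-p_t)_+$, $\ell^-=(1+p_t)_+$ and $s_t=(\ell^+)^2+(\ell^-)^2$. Note that $s_t\ge2$.
2. Predict $+1$ with probability $(\ell^-)^2/s_t$, and $-1$ otherwise.
3. Query with probability $q_t=4\rho/s_t$, and update by (2).

### 3.3 Analysis of mistake and query bounds

**Lemma 1** *On every run of (2), and for every $\mathbf w$,*
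$$\sum_t Z_t\ell_t^2\le\|\mathbf w\|^2+2\sum_tZ_t\ell_t\,\ell_t(\mathbf w).$$
*In particular, $\sum_tZ_t\ell_t^2\le D$ on a $D$-separable sequence.*

*Proof* If $Z_t\ell_t>0$, then $\|\mathbf w-\mathbf w_t\|^2$ decreases by
$$2\ell_t(y_t\mathbf w\cdot\mathbf x_t-y_tp_t)-\ell_t^2\|\mathbf x_t\|^2\ge\ell_t^2-2\ell_t\,\ell_t(\mathbf w).$$
Otherwise it is unchanged. Sum over $t$. □

**Theorem 1** *For every $\rho\in(0,1/2]$ and every $\mathbf w$, BPAA satisfies*
$$\mathbb E M\le\frac{R^2\|\mathbf w\|^2}{4\rho}+\frac{1+\sqrt2}{2}\,\mathbb E\sum_{t=1}^T\ell_t(\mathbf w),\qquad \mathbb EQ\le\rho T+2\rho\sqrt{T\,\mathbb EM}.$$
*On $D$-separable sequences, $\mathbb EM\le D/(4\rho)$ and $\mathbb EQ\le\rho T+\sqrt{\rho TD}$.*

*Proof* For either label, $e_t=\ell_t^2/s_t=q_t\ell_t^2/(4\rho)$.

If $|p_t|\ge1$, then $s_t=(1+|p_t|)^2$. Otherwise $s_t=2(1+p_t^2)$. Maximizing over $p_t$ gives
$$\frac{\ell_t}{s_t}\le\frac{1+|p_t|}{s_t}\le\frac{1+\sqrt2}{4}.\tag{3}$$
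Hence $2q_t\ell_t\le4\rho\cdot\frac{1+\sqrt2}{2}$. Taking expectations in Lemma 1 proves both mistake bounds.

If $|p_t|\ge1$, then $q_t\le\rho$. Otherwise
$$\frac{q_t}{\rho}-1=\frac{1-p_t^2}{1+p_t^2}=\frac{2\ell^+\ell^-}{s_t}\le\frac{2\ell_t}{\sqrt{s_t}}=2\sqrt{e_t}.$$
Summing and applying the Cauchy–Schwarz inequality proves the query bounds. □

*Remark* When a single example is repeated forever, PAA with $\delta\ge1$ queries a fraction $\delta/(\delta+1)\ge1/2$ of the labels. At that rate, $\rho=1/2$, Theorem 1 halves its mistake bound. At $\rho=1/4$ the bounds agree, and by (3) our query probability is below $0.61$ times that of PAA at every value of the margin. For non-separable data with cumulative hinge loss $L$, Theorem 2 of Lu et al. with $\delta=1$ gives at best $R^2\|\mathbf w\|^2+2L$. With $\rho=1/4$ we obtain at most $R^2\|\mathbf w\|^2+1.21L$.

*Remark* For $\rho\le1/4$ and separable data, the predictions can be deterministic. Predict $\operatorname{sign}(p_t)$ and use $q_t=4\rho/(1+|p_t|)^2$. Every mistake has $q_t\ell_t^2=4\rho$, so $\mathbb EM\le D/(4\rho)$. Also $q_t-\rho\le q_t(1-|p_t|)_+\le q_t\ell_t$, so $\mathbb EQ\le\rho T+\sqrt{D\,\mathbb EQ}$.

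## 4 Extension to a hard label budget

### 4.1 Problem formulation

Consider learners that know $D,B,T$ and make at most $B$ queries on every run. Let $M^*(D,B,T)$ be the infimum over these learners of the supremum of $\mathbb EM$ over adaptive adversaries that produce $D$-separable sequences. The space may have any dimension at least $B+2$.

Our learner tracks a state $z=(d,b,n)$, which represents the remaining squared norm, budget and time. For $0<d<b$ and $n>0$, put
$$S=b-d,\qquad r=\operatorname{median}\{S,\;n-b,\;b\},\qquad \theta=\sqrt{S/r},$$
$$\sigma=1-\theta^2,\qquad\beta=\frac{1-\theta}2,\qquad\mu=\min\Big\{1,\frac{2b}n\Big\},\qquad c=\frac1{2\theta\mu}.\tag{4}$$

### 4.2 The budgeted BPAA algorithm

**Algorithm 2** Budgeted BPAA, with input $D,B,T$.

Set $\varepsilon=D^{-1/8}$, $\kappa=(1+\varepsilon^2)^{-2}$ and $z_1=\big((1+\varepsilon^2)D,\ \kappa B,\ (1+\varepsilon)T\big)$. Round $t$ is *active* if $0<d_t\le(1-\varepsilon^2)b_t$. From the first inactive round on, predict by a fair coin and never query. In an active round:

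1. Compute $\theta$ and $\mu$ from $z_t$. Let $\bar p$ be $p_t$ clipped to $[-1,1]$.
2. Predict $+1$ with probability $\dfrac12+\dfrac{\theta\bar p}{\theta^2+\bar p^2}$.
3. Query with probability $q_t=\dfrac{\mu\theta^2}{\theta^2+\bar p^2}$, and update by (2).
4. With $g_t=(y_t-\bar p)^2$, set $z_{t+1}=z_t-(Z_tg_t,\ Z_t\kappa,\ 1)$.

An active round has $b_t>0$, so fewer than $B$ queries precede it. The budget is therefore never exceeded.

### 4.3 Analysis of the minimax mistake bound

We need two lemmas about the function (1). They are proved in Appendices 1 and 2. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 2** *On the domain $0<d<b$, $n>0$, the following hold.*

*(a) We have*
$$V(d,b,n)=\max_{0\le j\le d}\Big[\frac n2-\frac{n-j}2\sqrt{\frac{S}{b-j}}\Big],$$
*with the maximum attained at $j=b-r$. Consequently*
$$V\ge\max\Big\{\frac d2,\ \frac n2\big(1-\sqrt{1-d/b}\big)\Big\}\ge\frac d{2\mu}.$$

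*(b) $V$ is continuously differentiable, with gradient $(c,\,-c\sigma,\,\beta)$.*

*(c) If $d\le d'<b'\le b$, $n\le n'$ and $\Lambda=\ln\frac{d'b}{db'}$, then*
$$V(d',b',n')\le\frac{n'}{n}\,e^{\Lambda+2\sqrt\Lambda}\,V(d,b,n).$$

**Lemma 3** *Let $D\le B\le T$ with $D$ sufficiently large. On a $D$-separable sequence, every active round of Algorithm 2 has $0<d_{t+1}<b_{t+1}$ and*
$$\beta+Z_tc\,(g_t-\sigma)\le(1+\varepsilon^2)\big(V(z_t)-V(z_{t+1})\big)+O\Big(\frac1{\varepsilon^4T}\Big),$$
*where $\beta,c,\sigma$ are evaluated at $z_t$.*

**Theorem 2** *There are absolute constants $C$ and $D_0$ such that, for all real $D$ and integers $B,T$ with $D_0\le D\le B\le T$,*
$$\left|\frac{M^*(D,B,T)}{V(D,B,T)}-1\right|\le CD^{-1/8}.$$
*Algorithm 2 attains the upper bound. The lower bound holds even for sequences with unit margins.*

*Proof of the upper bound.* Suppose first that round 1 is inactive. Then $D/B\ge1-O(\varepsilon^2)$, so Lemma 2(a) gives $V(D,B,T)\ge(1-O(\varepsilon))T/2$. Random guessing suffices in this case.

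Otherwise let $\nu>1$ be the first inactive round, or $T+1$ if there is none. In an active round, $g_t-\sigma=\theta^2+\bar p^2-2y_t\bar p$ and $cq_t=\theta/(2(\theta^2+\bar p^2))$. Therefore, for both labels,
$$e_t=\frac12-\frac{\theta y_t\bar p}{\theta^2+\bar p^2}=\beta+q_tc\,(g_t-\sigma).\tag{5}$$
The event $t<\nu$ is determined before round $t$. Taking conditional expectations in Lemma 3 and summing gives
$$\mathbb E\sum_{t<\nu}e_t\le(1+\varepsilon^2)\big(V(z_1)-\mathbb EV(z_\nu)+O(\varepsilon^{-4})\big).$$
In particular, the last bracket is nonnegative.

If $\nu\le T$, then $1-d_\nu/b_\nu<\varepsilon^2$, and Lemma 2(a) gives $V(z_\nu)\ge(1-\varepsilon)(T-\nu+1)/2$. The guessing rounds thus contribute at most $\mathbb EV(z_\nu)/(1-\varepsilon)$ expected mistakes. Since $1+\varepsilon^2\le1/(1-\varepsilon)$,
$$\mathbb EM\le\frac{V(z_1)+O(\varepsilon^{-4})}{1-\varepsilon}.$$
Lemma 2(c) with $\Lambda=3\ln(1+\varepsilon^2)$ gives $V(z_1)\le(1+O(\varepsilon))V(D,B,T)$. The additive term is absorbed because $\varepsilon^{-4}=\sqrt D$ and $V(D,B,T)\ge D/2$.

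*Proof of the lower bound.* Let $D'=D-D^{3/4}$. Compute $r$ and $\theta$ by (4) at the state $(D',B,T)$, and put $j=\lfloor B-r\rfloor$. Draw independent signs $Y_1,\dots,Y_{B+1}$ with means $m_i=0$ for $i\le j$ and $m_i=\theta$ for $i>j$. Put $X_i=(Y_i-m_i)^2\le4$. Call an index $i$ *live* if
$$X_1+\dots+X_{i-1}\le(\sqrt D-1)^2-4 .$$
The sum of $X_i$ over the live indices is then at most $(\sqrt D-1)^2$.

Take orthonormal vectors $\mathbf u_0,\dots,\mathbf u_{B+1}$, put $\gamma=D^{-1/2}$, and define
$$\mathbf x^{(i)}=m_i\sqrt\gamma\,\mathbf u_0+\sqrt{1-\gamma}\,\mathbf u_i,\qquad \mathbf w=\frac{\mathbf u_0}{\sqrt\gamma}+\sum_{i\text{ live}}\frac{Y_i-m_i}{\sqrt{1-\gamma}}\,\mathbf u_i.\tag{6}$$
Then $\|\mathbf x^{(i)}\|\le1$, and $\mathbf w\cdot\mathbf x^{(i)}=Y_i$ for live $i$. Moreover
$$\|\mathbf w\|^2\le\frac1\gamma+\frac{(\sqrt D-1)^2}{1-\gamma}=D.\tag{7}$$

Let $i_t$ be one plus the number of queries before round $t$. If $i_t$ is live, the adversary presents $(\mathbf x^{(i_t)},Y_{i_t})$. Otherwise it presents $(\sqrt\gamma\,\mathbf u_0,+1)$. So each instance is repeated until it is queried, and the sequence is $D$-separable with unit margins.

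The event that $i_t=i$ and $i$ is live depends only on $Y_1,\dots,Y_{i-1}$ and the learner's coins. On this event, so does $\hat y_t$. Conditional on the event, a mistake therefore has probability at least $(1-m_i)/2$. Since $i_t\le t$, we have $m_{i_t}=0$ for $t\le j$. Hence
$$\mathbb EM\ge\Pr(\text{all indices are live})\Big[\frac j2+(T-j)\frac{1-\theta}2\Big].$$
By Lemma 2(a), the bracket is at least $V(D',B,T)-\frac12$.

Since $B-j\ge r$, the sum $X_1+\dots+X_B$ has mean $B-(B-j)\theta^2\le D'$. Its variance is at most $4D'$. For large $D$, the threshold $(\sqrt D-1)^2-4$ exceeds $D'$ by at least $D^{3/4}/2$. By Chebyshev's inequality, all indices are live with probability at least $1-16/\sqrt D$. Finally, Lemma 2(c) gives $V(D',B,T)\ge(1-O(D^{-1/8}))V(D,B,T)$. □

*Remark* Solving (1) for the budget shows what each guarantee costs. The value $V=D$ of the PAA bound is reached at $B=T^2/(4(T-D))$, provided $D\le T/2$. The smallest value $V=D/2$ is first reached at $B=(T+D)/2$. If $B/T\to\rho>0$ as $T\to\infty$ with $D$ fixed, then $V\to D\max\{\frac12,\frac1{4\rho}\}$, which matches Theorem 1.

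## 5 Extension to multi-class online classification

### 5.1 Problem formulation

Now $y_t\in\{1,\dots,k\}$ with $k\ge2$, and a classifier is a matrix $W$ with one row per class. Let
$$C_y=\{\mathbf z\in\mathbb R^k: z_y\ge z_{y'}+1\text{ for all }y'\ne y\}.$$
A sequence is $D$-separable if some $W$ with $2R^2\|W\|_F^2\le D$ has $W\mathbf x_t\in C_{y_t}$ for all $t$. With this normalization, the multi-class bound stated by Lu et al. (2016, Theorem 5) is again $D$. Define $M_k^*(D,B,T)$ as before, in any dimension at least $B+3$.

### 5.2 The multi-class BPAA algorithms

Given the scores $\mathbf s=W_t\mathbf x_t$, let $\mathbf z^y$ be the Euclidean projection of $\mathbf s$ onto $C_y$. Put $\Delta_y=2\|\mathbf z^y-\mathbf s\|^2$ and $g_y=\min\{\Delta_y,4\}$. Start from $W_1=0$ and update by
$$W_{t+1}=W_t+Z_t(\mathbf z^{y_t}-\mathbf s)\mathbf x_t^\top .$$
The next lemma, proved in Appendix 3, replaces identity (5).

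**Lemma 4** *For every $\mathbf s$ and every $\theta\in(0,1]$, with $\beta=(1-\theta)/2$ and $\sigma=1-\theta^2$, there are a distribution $P$ on the classes and a number $u\in[0,1]$ such that*
$$1-P(y)\le\beta+\frac u{2\theta}(g_y-\sigma)\quad\text{for all }y.$$

The *budgeted* algorithm is Algorithm 2 with this update and with $g_t=g_{y_t}$. In each active round it finds $(P,u)$ by linear programming, predicts from $P$, and queries with probability $\mu u$.

The *rate-$\rho$* algorithm, for $\rho\le1/2$, takes the least $u\ge0$ with $\sum_y(1-u\Delta_y/2)_+\le1$. Lemma 4 with $\theta=1$ shows that $u\le1$, and by continuity the sum equals 1. The algorithm predicts $y$ with probability $(1-u\Delta_y/2)_+$ and queries with probability $2\rho u$.

### 5.3 Analysis of mistake bounds

**Theorem 3** *For every $k\ge2$, on $D$-separable sequences the rate-$\rho$ algorithm satisfies*
$$\mathbb EM\le\frac D{4\rho},\qquad \mathbb EQ\le\rho T+\sqrt{\rho TD}+D.$$
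*Moreover, $M_k^*(D,B,T)=(1+O(D^{-1/8}))V(D,B,T)$ for large $D$, uniformly over $k$ and $D\le B\le T$.*

*Proof* Since $W\mathbf x_t\in C_{y_t}$, the projection satisfies $(\mathbf z^{y_t}-\mathbf s)\cdot(W\mathbf x_t-\mathbf z^{y_t})\ge0$. A query therefore decreases $\|W-W_t\|_F^2$ by at least $\|\mathbf z^{y_t}-\mathbf s\|^2$. Hence
$$\sum_tZ_t\Delta_{y_t}\le D.\tag{8}$$

For the rate-$\rho$ algorithm, $e_t\le u\Delta_{y_t}/2=q_t\Delta_{y_t}/(4\rho)$, which gives the mistake bound.

Distinct sets $C_y$ are at distance at least $\sqrt2$, so $\sqrt{\Delta_y}\ge2-\sqrt{\Delta_{y_t}}$ for $y\ne y_t$. If $\Delta_{y_t}<4$, the minimality of $u$ gives $u\le2/(2-\sqrt{\Delta_{y_t}})^2$. It follows that $q_t\le\rho+q_t\sqrt{\Delta_{y_t}}$, and this is trivially true when $\Delta_{y_t}\ge4$. By (8) and Cauchy–Schwarz, $\mathbb EQ\le\rho T+\sqrt{D\,\mathbb EQ}$. Solving for $\mathbb EQ$ gives the query bound.

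The proofs of Lemma 3 and of the upper bound in Theorem 2 use only three facts about the classifier:
$$0\le g_t\le4,\qquad \sum_t Z_tg_t\le D,\qquad e_t\le\beta+q_tc(g_t-\sigma).$$
For the budgeted algorithm these follow from the definition of $g_y$, from (8), and from Lemma 4.

For the lower bound, take the binary adversary of Theorem 2 with parameter $(\sqrt D-1)^2$, and let $\gamma=D^{-1/2}$. Replace each $\mathbf x$ by $(\sqrt{1-\gamma}\,\mathbf x,\sqrt\gamma)$. Give the two classes in use the rows $\frac12(\pm\mathbf w/\sqrt{1-\gamma},\,1/\sqrt\gamma)$, and give all other classes zero rows. Because the margins are unit, the correct class has score 1 and all others have score 0. The calculation (7) gives $2\|W\|_F^2\le D$. By Lemma 2(c), the change of parameter costs a factor $1-O(D^{-1/4})$. □

## 6 Extension to sequences fixed in advance

### 6.1 Problem formulation

The adversary of Theorem 2 watches the queries. We now ask what changes when the sequence is fixed in advance. Learners in this section run on infinite binary-labeled sequences in the unit ball of an infinite-dimensional space, and are not given $T$.

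A learner is *stationary* if it draws its prediction and query with fresh randomness, using only its state and the current instance, and leaves its state unchanged when it does not query. PAA, the selective sampling Perceptron and Algorithm 1 are stationary.

### 6.2 The determinantal PAA algorithm

A learner that remembers unqueried instances can raise its query probability in directions it has neglected. The following algorithm does this for sequences with unit margins.

It maintains the orthogonal complement $E_t$ of the queried instances, and the operator
$$G_t=I-\rho\sum_{s<t}\mathbf x_s\mathbf x_s^\top .$$
We show below that the quadratic form of $G_t$ stays positive definite on $E_t$. Let $H_t$ be the inverse of this form on $E_t$, extended by zero on $E_t^\perp$.

**Algorithm 3** Determinantal PAA, with input $\rho\in(0,1/2]$ and $\mathbf w_1=\mathbf 0$. In each round:

1. Predict $\operatorname{sign}(p_t)$, and compute $h_t=\mathbf x_t^\top H_t\mathbf x_t$.
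2. If $|p_t|<1-\rho$, query. Otherwise query with probability $\min\{1,\rho h_t\}$.
3. After a query, let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t$ onto $\{\mathbf v\in\mathbf w_t+E_t:\mathbf v\cdot\mathbf x_t=y_t\}$ in the norm given by $G_t+8\rho I$. Without a query, let $\mathbf w_{t+1}=\mathbf w_t$.

### 6.3 Analysis of lower and upper bounds

**Theorem 4** *Let $D>1$, $\rho\in(0,1]$ and $F=\lfloor(\sqrt D-1)^2/4\rfloor$. Suppose that, on every fixed $D$-separable sequence with unit margins, a learner satisfies $\limsup_{T\to\infty}\mathbb EQ/T\le\rho$, and $\mathbb EM\le K$ for all $T$. Then*
$$K\ge\max\Big\{\frac{\lfloor D\rfloor}2,\ \frac F{2\rho}\Big\}.$$
*If the learner is stationary, then also $K\ge F/\rho$.*

The proof is in Appendix 4. Since $F\sim D/4$, the constant $1/(4\rho)$ of Theorem 1 is optimal for stationary learners even on fixed sequences. For arbitrary learners it is optimal at $\rho=1/2$, and within a factor two otherwise. The next theorem shows that the smaller constant $1/(8\rho)$ in Theorem 4 is also sharp as $\rho\to0$.

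**Theorem 5** *On every fixed $D$-separable sequence with unit margins, Algorithm 3 satisfies*
$$\mathbb EM\le\Big(\frac1{8\rho}+\frac94\Big)D,\qquad\mathbb EQ\le\rho T+\frac D{\rho^3}.$$

*Proof* We may work in the span of the first $T$ instances and the separator $\mathbf w$.

*The sampler.* If $G_t$ is positive definite on $E_t$, then Cauchy–Schwarz gives
$$(\mathbf v\cdot\mathbf x_t)^2\le h_t\,\mathbf v^\top G_t\mathbf v\qquad(\mathbf v\in E_t).\tag{9}$$
A round goes unqueried only if $\rho h_t<1$, and then (9) shows that $G_{t+1}$ is positive definite on $E_{t+1}=E_t$. After a query, the forms $G_{t+1}$ and $G_t$ agree on $E_{t+1}=E_t\cap\mathbf x_t^\perp$. So positive definiteness persists.

If $h_t=0$, then $H_{t+1}=H_t$. Otherwise the Sherman–Morrison and Schur complement formulas give
$$H_{t+1}=H_t+\Big(\frac{(1-Z_t)\rho}{1-\rho h_t}-\frac{Z_t}{h_t}\Big)H_t\mathbf x_t\mathbf x_t^\top H_t,$$
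where the first fraction is read as zero when $Z_t=1$. The coefficient has conditional mean zero if $q_t=\rho h_t<1$, and is negative if $q_t=1$. Thus $\mathbb EH_t\preceq I$. Since $\mathbf x_t$ is not random, $\mathbb Eh_t\le1$.

*The classifier.* By induction, $\mathbf w-\mathbf w_t\in E_t$, so $\mathbf w$ belongs to the set in step 3. Put
$$\Phi_t=(\mathbf w-\mathbf w_t)^\top(G_t+8\rho I)(\mathbf w-\mathbf w_t),\qquad a_t=y_t-p_t=(\mathbf w-\mathbf w_t)\cdot\mathbf x_t .$$
Then $\Phi_t\ge0$ and $\Phi_1\le(1+8\rho)D$.

If $a_t=0$, then $\Phi$ does not change. Suppose $a_t\ne0$, so that $h_t>0$ by (9). Without a query, $\Phi$ decreases by $\rho a_t^2$. With a query, the step $\mathbf v=\mathbf w_{t+1}-\mathbf w_t\in E_t$ satisfies $\mathbf v\cdot\mathbf x_t=a_t$, and $\mathbf w-\mathbf w_{t+1}\perp\mathbf x_t$. By Pythagoras and (9), $\Phi$ then decreases by
$$\mathbf v^\top(G_t+8\rho I)\mathbf v\ge\Big(\frac1{h_t}+8\rho\Big)a_t^2 .$$

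Consider a round with a mistake. If $q_t=1$, the decrease is at least $8\rho$, because $|a_t|\ge1$. If $q_t<1$, then $q_t=\rho h_t$ and $|a_t|\ge2-\rho$. The expected decrease is then at least $2\rho a_t^2\ge8\rho(1-\rho)$. Therefore
$$\mathbb EM\le\frac{(1+8\rho)D}{8\rho(1-\rho)}\le\Big(\frac1{8\rho}+\frac94\Big)D.$$

A round with $|p_t|<1-\rho$ decreases $\Phi$ by at least $8\rho^3$, so there are at most $D/\rho^3$ such rounds. The other rounds contribute at most $\rho\sum_t\mathbb Eh_t\le\rho T$ expected queries. □

## 7 Conclusions

Balancing the prediction and query probabilities against the PA update halves the mistake bound of PAA while using asymptotically at most half of the labels. With a state-dependent balance, the same update attains the minimax value (1) against adaptive adversaries, for all budgets $B\ge D$ and any number of classes.

One question remains open. On fixed sequences with general margins, and for learners that remember unqueried instances, the optimal constant at rate $\rho<1/2$ lies between $\max\{\frac12,\frac1{8\rho}\}$ and $\frac1{4\rho}$. Theorem 5 settles its leading term as $\rho\to0$ only for unit margins.

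## Appendix 1: Proof of Lemma 2

(a) Substitute $v=b-j\in[S,b]$. The expression to be maximized becomes
$$\frac n2-\frac{\sqrt S}2\cdot\frac{n-b+v}{\sqrt v}.$$
The derivative of $(n-b+v)/\sqrt v$ has the sign of $v-(n-b)$, so the optimum is $v=r$. The cases $r=b$, $r=n-b$ and $r=S$ give the three lines of (1). The lower bounds follow from the choices $j=d$ and $j=0$, together with $1-\sqrt{1-x}\ge x/2$.

(b) Differentiating the three lines of (1) gives, respectively,
$$\Big(\frac n{4\theta b},\,-\frac{n\sigma}{4\theta b},\,\beta\Big),\qquad\Big(\frac1{2\theta},\,-\frac{\sigma}{2\theta},\,\beta\Big),\qquad\Big(\frac12,\,0,\,0\Big).$$
Each equals $(c,-c\sigma,\beta)$. Both $V$ and this vector are continuous across the boundaries between the cases.

(c) Since $r\le b$, we have $\theta^2\ge1-d/b$ and $\sigma\le d/b$. Part (a) then gives
$$n\beta\le V,\qquad bc\sigma\le dc\le\frac V{\sqrt{1-d/b}}.$$
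By the first inequality, raising $n$ to $n'$ multiplies $V$ by at most $n'/n$.

Now raise $d$ and lower $b$ monotonically. The quantity $v=\ln(b/d)>0$ decreases through an interval of length $\Lambda$. By the second inequality, $\ln V$ increases at rate at most $(1-e^{-v})^{-1/2}\le1+v^{-1/2}$ per unit decrease of $v$. The integral of this rate is at most $\Lambda+2\sqrt\Lambda$. □

## Appendix 2: Proof of Lemma 3

We have $g_t\le\min\{4,\ell_t^2\}$, so Lemma 1 gives $\sum_tZ_tg_t\le D$. Hence $d_t\ge\varepsilon^2D=\varepsilon^{-6}$ at all times. In an active round it follows that
$$b\ge r\ge S\ge\varepsilon^2b\ge\varepsilon^{-4},\qquad n\ge\varepsilon T\ge\varepsilon^{-7},\qquad\theta\ge\varepsilon .$$

Use primes for values at any point of the segment from $z_t$ to $z_{t+1}$. Along this segment, each of $d,b,n,S,n-b$ changes by at most 4, and so does the median $r$. The segment therefore lies in the domain of Lemma 2. The quantities $r,\theta,1+\theta,\mu,c$ change by factors $1+O(\varepsilon^4)$. Since $\sigma=(r-S)/r$,
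$$\sigma'=(1+O(\varepsilon^4))\,\sigma+O(1/r).$$
We bound the last term in two cases.

- If $n\ge2b$, then $r=b$ and $1/r=\sigma/d\le\varepsilon^6\sigma$.
- If $n<2b$, then $r\ge\varepsilon^2b\ge\varepsilon^3T/2$ and $c=1/(2\theta)\le1/(2\varepsilon)$.

Put $\xi=1/(\varepsilon^4T)$ and note that $\beta=\sigma/(2(1+\theta))$. In both cases, for small enough $\varepsilon$,
$$c'\ge\frac c{1+\varepsilon^2},\qquad c'\sigma'\le(1+\varepsilon^2)c\sigma+O(\xi),\qquad\beta'\ge\frac\beta{1+\varepsilon^2}-O(\xi).$$
By Lemma 2(b) and the mean value theorem, some point of the segment satisfies
$$V(z_t)-V(z_{t+1})=\beta'+Z_t(c'g_t-\kappa c'\sigma')\ge\frac{\beta+Z_tc(g_t-\sigma)}{1+\varepsilon^2}-O(\xi),$$
where we used $\kappa=(1+\varepsilon^2)^{-2}$. □

## Appendix 3: Proof of Lemma 4

For a distribution $\pi$ on the classes, let $\Gamma(\pi)=1-\sum_y\pi_y^2$. Let $\mathbf v_y$ be the $y$th coordinate vector minus $\pi$. Then
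$$\sum_y\pi_y\mathbf v_y=\mathbf 0,\qquad\sum_y\pi_y\|\mathbf v_y\|^2=\Gamma(\pi),\qquad\mathbf v_y\cdot\mathbf z^y\ge1-\pi_y .$$
Thus $\Gamma(\pi)\le\sum_y\pi_y\mathbf v_y\cdot(\mathbf z^y-\mathbf s)$, and Cauchy–Schwarz gives $\sum_y\pi_y\Delta_y\ge2\Gamma(\pi)$.

The same bound holds with $g_y$ in place of $\Delta_y$. Let $m$ be the mass of $\{y:\Delta_y>4\}$. The case $m=1$ is trivial. Otherwise let $\pi'$ be $\pi$ conditioned on the remaining classes. Then
$$2\Gamma(\pi)\le2-2(1-m)^2\big(1-\Gamma(\pi')\big)\le4m+2(1-m)\Gamma(\pi')\le\sum_y\pi_yg_y .$$

The required inequalities are affine in $(P,u)$. By the minimax theorem, it suffices to satisfy their $\pi$-average for each $\pi$. Let $P$ be a point mass on a most likely class, and put $\alpha=1-\max_y\pi_y$.

If $\alpha\le\beta$, take $u=0$. Otherwise take $u=1$, so that it suffices to show $2\Gamma(\pi)-\sigma\ge2\theta(\alpha-\beta)$.

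- If $\alpha\le1/2$, use $\Gamma(\pi)\ge2\alpha(1-\alpha)$ and $\sigma=4\beta(1-\beta)$. They give $2\Gamma(\pi)-\sigma\ge4(\alpha-\beta)(1-\alpha-\beta)\ge2\theta(\alpha-\beta)$.
- If $\alpha>1/2$, use $\Gamma(\pi)\ge\alpha$. It gives $2\Gamma(\pi)-\sigma\ge(2\alpha-1)+\theta^2\ge\theta(2\alpha-1+\theta)=2\theta(\alpha-\beta)$. □

## Appendix 4: Proof of Theorem 4

Both hypotheses extend to random sequences that are independent of the learner's coins. For mistakes this follows by averaging. For queries it follows from the reverse Fatou lemma, since $Q/T\le1$. Presenting $\lfloor D\rfloor$ orthonormal vectors with independent uniform labels gives $K\ge\lfloor D\rfloor/2$.

For the other bounds, use the instances (6) with $m_i=1$ for all $i\ge1$. By (7), every labeling of these instances with at most $F$ negative labels is $D$-separable with unit margins.

A *prefix of order $f$* is a finitely supported distribution on finite, consistently labeled sequences of these instances, each with at most $f$ distinct negative instances. For $f\le F$, the expected number of mistakes on such a prefix is at most $K$. We show that a prefix of order $f<F$ extends to one of order $f+1$ that adds at least $1/(2\rho)$ expected mistakes, up to an arbitrarily small error. For a stationary learner the gain is $1/\rho$. Starting from the empty prefix, $F$ such steps prove the theorem.

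Fix an integer $n\ge1$. Continue the prefix forever with blocks $i=1,2,\dots$, where block $i$ shows a fresh positive instance $N_i\le n$ times. Call this the *null sequence*. *Test $i$* follows the null sequence through block $i-1$, and then shows the instance of block $i$ exactly $n$ times with label $-1$. It is a prefix of order $f+1$.

Let $\tau_i$ be the position of the first query in these $n$ rounds, with $\tau_i=\infty$ if there is none. Let $J_i$ count the predictions $-1$ in the first $\min\{\tau_i,n\}$ of them. Neither quantity depends on the label of the block. Test $i$ adds at least
$$\mathbb E\min\{\tau_i,n\}-\mathbb EJ_i$$
expected mistakes.

*Stationary learners.* Take $N_i=1$. The state is constant until the first query, so $\mathbb EJ_i$ is at most $n$ times the probability of a mistake on block $i$ of the null sequence. These probabilities sum to at most $K$. Hence $\mathbb EJ_i\to0$.

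Let $q^{(i)}$ be the query probability on block $i$, given the state at its start. The rate hypothesis gives $\liminf_i\mathbb Eq^{(i)}\le\rho$. By Jensen's inequality,
$$\limsup_i\mathbb E\min\{\tau_i,n\}=\limsup_i\sum_{l=0}^{n-1}\mathbb E(1-q^{(i)})^l\ge\sum_{l=0}^{n-1}(1-\rho)^l .$$
The right side tends to $1/\rho$ as $n\to\infty$.

*Arbitrary learners.* Take $n=\lceil1/\rho\rceil$, and let the $N_i$ be independent and uniform on $\{1,\dots,n\}$. Since $N_i=n$ with probability $1/n$, we have $\sum_i\mathbb EJ_i\le nK$. Hence again $\mathbb EJ_i\to0$.

Block $i$ of the null sequence contains a query with probability $\mathbb E(n+1-\tau_i)_+/n$. The first $I$ blocks end at time $I(n+1)/2$, up to an error of expected absolute value $O_n(\sqrt I)$ plus the bounded length of the prefix. The rate hypothesis therefore gives
$$\liminf_i\mathbb E(n+1-\tau_i)_+\le\frac{\rho n(n+1)}2 .$$
For $\tau\ge1$ we have $(n-\tau)_+\le\frac{n-1}n(n+1-\tau)_+$. Consequently
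$$\limsup_i\mathbb E\min\{\tau_i,n\}\ge n-\frac{\rho(n^2-1)}2=\frac1{2\rho}+\frac\rho2\Big(1-\big(n-\tfrac1\rho\big)^2\Big)\ge\frac1{2\rho}.\qquad\square$$
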